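# Detaching Confounding from Selection Bias: A Graphical Criterion for Generic Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A study may suffer from unmeasured confounding and preferential sampling at once, with the same hidden variable driving both. We give a graphical condition for separating the two biases: the measured parents of the treatment must not all belong to the family of another node. Suppose that all variables are finite, that these parents take enough values, and that the confounders satisfy a rank condition. Then, for almost all parameters, the biased data determine the result of a randomized trial subject to the same selection. No valid instrument, negative control or external data is required.

For outcome-dependent selection we obtain a polynomial-time test. It is necessary and sufficient for generic recovery, on all sufficiently large domains, under every finite confounding in which the hidden parents of selection are also parents of the outcome. In case-control studies it decides, in the same sense, whether population causal risk ratios and odds ratios are recoverable. Finally, given continuous parents, Hölder-smooth mechanisms and a completeness assumption, we allow confounders with arbitrary state spaces and prove recovery for a residual set of treatment mechanisms.

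## 1 Introduction

Units often enter a study for reasons related to what is being studied. When those reasons include an unmeasured cause of treatment and outcome, the usual remedies obstruct each other. Corrections for confounding rely on independences that selection destroys, and corrections for selection rely on measuring its causes.

Consider Fig. 1(a), where $X$ is a treatment, $Y$ an outcome, and $S=1$ marks entry into the sample. The treatment depends on a patient's hospital $Z_1$ and insurer $Z_2$. The hospital also affects the outcome, the insurer also affects whether a record is kept, and an unmeasured frailty $U$ affects everything. Neither $Z_i$ is an instrument. The graph implies no conditional independence among the measured variables in the sample, even given $U$.

| | Arrows from measured nodes | Children of $U$ |
|---|---|---|
| (a) | $\{Z_1,Z_2\}\to X$; $\{X,Z_1\}\to Y$; $\{X,Y,Z_2\}\to S$ | all nodes |
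| (b) | $\{Z_1,Z_2\}\to X$; $Z_2\to M$; $\{X,Z_1,M\}\to Y$; $Y\to S$ | all but $S$ |
| (c) | $\{Z_1,Z_2\}\to X$; $\{X,Z_1\}\to Y$; $\{X,Y\}\to S$ | all but $S$ |

*Figure 1: (a) Entangled biases. (b) A case-control study. (c) Selection on treatment and outcome.*

Bareinboim and Pearl (2012), building on Didelez et al. (2010), gave graphical conditions for recovering odds ratios from selected samples. These ratios are causal when the confounders are measured. They also used an instrument of known distribution to remove selection on $X$ and $Y$, leaving the bounds of Balke and Pearl (1997). They closed with a case in which the two biases are entangled, and conjectured that it cannot be solved without further assumptions. We take entanglement to mean that an unmeasured confounder also influences selection.

Later graphical work seeks formulas valid at every parameter value (Bareinboim et al., 2014; Correa et al., 2019; Abouei et al., 2024). That requirement rules out all of Fig. 1, where $X$ shares a hidden cause with its child $Y$. Evans and Didelez (2015) showed that independence constraints can remove selection bias for *almost all* parameters, and we adopt their generic viewpoint.

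Finite confounders have been treated through conditionally independent measurements (Allman et al., 2009, 2015; Gordon et al., 2023; Saha et al., 2026) and through pairs of proxies (Miao et al., 2018). For entangled biases, Gabriel et al. (2022) give bounds. The closest point identification is that of Li et al. (2022), which uses two negative controls, an odds ratio constant in $U$, and a restriction on how $X$ affects selection. Sun et al. (2023) exploit interactions among invalid instruments in a constant-effect model without selection. We draw on the same source of variation, with no functional form.

### Contributions

In Section 2 we show that finite confounding can generically be removed under selection when no other mechanism sees all measured parents of $X$, subject to explicit size and rank conditions (Theorem 1). In Fig. 1(a) with $X,Y,U$ binary, thirteen hospitals and thirteen insurers suffice. For outcome-dependent selection, we then give a complete test for recovery under all admissible finite confoundings and all large domains (Theorem 2).

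In Section 3 we pass to population effects. Under the same size conditions, both biases are removed entirely in Fig. 1(b) and 1(c), without external data (Corollary 2, Theorem 3).

In Section 4 we replace finiteness of the confounders by smoothness and completeness assumptions (Theorem 4).

## 2 Recovering the randomized trial and its graphical conditions

A *diagram* is a DAG on measured variables $\mathbf V$, unmeasured roots $\mathbf U$, and a childless binary node $S$. The *family* of a node $W$ is $Fa(W)=\{W\}\cup Pa(W)$. Until Section 4 all variables are finite. We write $|\mathbf A|$ for the number of **joint values** of a set of variables, with $|\emptyset|=1$.

The parameter $\theta$ lists the free entries of the conditional probability tables, which are strictly positive. We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

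Let $\mathbf Z$ and $\mathbf L$ be the measured and unmeasured parents of $X$, and let $\mathbf O=\mathbf V\setminus(\mathbf Z\cup\{X\})$. A value $z$ of $\mathbf Z$ is a *stratum*. Put
$$a(x\mid z,l)=P(x\mid z,l),\qquad r_l(z,x,o)=P(l,z,o,S=1\mid do(x)),$$
$$q(z,x,o)=\sum_l a(x\mid z,l)\,r_l(z,x,o),\qquad t(z,x,o)=\sum_l r_l(z,x,o).\tag{1}$$
The data provide $Q=q/P(S=1)=P(\mathbf v\mid S=1)$.

**Definition 1 (Selected trial).** *The selected trial is the table $T=t/P(S=1)$.*

Up to one constant, $T$ is what we would see if $X$ were uniformly randomized and selection operated as before. It gives $P(z,o\mid do(x),S=1)$ and the relative selection rates of the arms. For fixed $x_0\ne x_1$ and $y_0\neq y_1$, its odds ratio is
$$OR_T=\frac{T(x_1,y_1)\,T(x_0,y_0)}{T(x_1,y_0)\,T(x_0,y_1)}.$$

**Definition 2 (Generic recoverability).** *A quantity is generically recoverable if, for almost every $\theta$, it takes the same value at every $\theta'$ that yields the same $Q$.*

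**Definition 3 (Visibility).** *The confounding is visible if, for generic $\theta$ and every $z$, the linear relations among the functions $o\mapsto r_l(z,x,o)$, indexed by $l$, are the same for all $x$.*

Visibility requires no designated proxy. The outcome itself can supply it.

**Lemma 1.** *The confounding is visible in each of the following cases.*

1. *$\mathbf L$ is a single variable whose children in $\mathbf O$ take at least $|\mathbf L|$ joint values.*
2. *Every unmeasured parent of a proper descendant of $X$ has a measured child that is a proper descendant of $X$ and takes at least $|\mathbf U|$ values.*

*Proof.* See Appendix. □

**Theorem 1 (Detachment).** *Let $\mathcal C$ be a collection of subsets of $\mathbf Z\cup\mathbf U$ such that, for each node $W\ne X$ (including $S$), the set $Fa(W)\cap(\mathbf Z\cup\mathbf U)$ lies in a member of $\mathcal C$. Put $d=(|X|-1)|\mathbf L|$. Suppose the confounding is visible and*
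$$|\mathbf Z|>(d+1)\sum_{\mathbf C\in\mathcal C}|\mathbf C|.\tag{2}$$
*Then there are polynomials $\Delta$ and $\Gamma_{\mathbf v}$ such that $\Delta(Q)\,T(\mathbf v)=\Gamma_{\mathbf v}(Q)$ for all $\theta$, and $\Delta(Q)\neq0$ for generic $\theta$. Hence $T$ is generically recoverable.*

*Proof.* See Appendix. □

Suppose no family other than that of $X$ contains all of $\mathbf Z$. Taking the sets $(\mathbf Z\setminus\{Z_i\})\cup\mathbf U$ for $\mathcal C$ turns (2) into
$$\sum_i\frac1{|Z_i|}<\frac1{(d+1)|\mathbf U|}.\tag{3}$$
This does not depend on the number or sizes of the other measured variables. In each diagram of Fig. 1, with $X,Y,U$ binary, it holds once $|Z_1|,|Z_2|\ge13$, and Lemma 1(1) applies. Binary parents also serve. If there are $m$ nodes besides $X$, then (2) holds when each of their families omits more than $\log_2(m(d+1)|\mathbf U|)$ members of $\mathbf Z$.

The formula comes from a completion problem. Imagine forcing treatment $x$ on the single stratum $z$. The resulting table agrees with $Q$ in every other stratum, is zero in the other arms of stratum $z$, and equals $T$ in the remaining cells. It still satisfies every polynomial constraint of the model, because only rows of the treatment's table have changed.

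We prove that these constraints, linearized at $Q$, determine the unknown cells. The other mechanisms have too few parameters to move one stratum alone. The treatment mechanism can do so, but it cannot move one arm alone.

The unmeasured part of the diagram need not be known.

**Corollary 1.** *Let two diagrams have the same measured variables and the same $\mathbf Z$, and let one of them satisfy the hypotheses of Theorem 1. If generic parameters of the two yield the same $Q$, they yield the same $T$.*

*Proof.* See Appendix. □

We next ask which graphs permit recovery however they are confounded. Let $G$ be a DAG on $\mathbf V\cup\{S\}$. A *finite confounding* of $G$ adds finitely many finite unmeasured roots, with arbitrary and possibly overlapping sets of children. It is *admissible* if every unmeasured parent of $S$ is a parent of $Y$.

A property holds *on all large domains* if, for some $N$, it holds whenever each measured variable other than $X$ takes at least $N$ values. The sizes of $X$ and $\mathbf U$ stay fixed.

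**Procedure (Parent reduction)**

1. Delete from $G$ every measured node that is not an ancestor of $S$.
2. While $X$ has a parent $B$ whose only child is $X$ and which satisfies $Pa(X)\subseteq Fa(B)$, delete $B$ and make $Pa(B)$ the parent set of $X$.
3. Exit with failure if $Pa(X)\subseteq Fa(W)$ for some remaining node $W\ne X$, including $S$. Otherwise exit with success.

**Theorem 2 (Completeness).** *Let $G$ contain a directed path from $X$ through $Y$ to $S$. The following are equivalent.*

1. *Parent reduction succeeds.*
2. *For every admissible finite confounding, the margin of $T$ on the remaining variables is generically recoverable on all large domains.*
3. *With one binary confounder $U$ pointing to every node, $OR_T$ is generically recoverable on all large domains.*

*When the procedure fails, statement 3 is false even if $U$ is measured. If $Y$ is the only parent of $S$ in $G$, the arrow $U\to S$ may be omitted from statement 3.*

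*Proof.* See Appendix. □

The procedure runs in polynomial time. It succeeds, for example, whenever $X$ has two nonadjacent parents with no other common child.

On the chain $B\to X\to Y\to S$, it deletes $B$, leaves $X$ without parents, and fails. If we add $A_1\to B\leftarrow A_2$, it deletes $B$ and succeeds. It fails on Fig. 1(a) once $Z_1\to S$ is added. Failure means that recovery is impossible for some arbitrarily large domain sizes. Particular sizes may still permit it.

## 3 From the selected trial to measures of causal effect

Suppose first that $Pa(S)=\{Y\}\cup\mathbf A$, where $\mathbf A$ consists of pre-treatment variables (non-descendants of $X$), measured or not. Writing $s$ for the selection probability, we have
$$\frac{T(x_1,y)}{T(x_0,y)}=\frac{\sum_{\mathbf a}P(\mathbf a)\,s(y,\mathbf a)\,P(y\mid do(x_1),\mathbf a)}{\sum_{\mathbf a}P(\mathbf a)\,s(y,\mathbf a)\,P(y\mid do(x_0),\mathbf a)}.\tag{4}$$
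Numerator and denominator use the same weights. So (4) is a causal risk ratio in a population unaffected by treatment, in which each unit counts according to its chance of being sampled if it had outcome $y$.

When an unmeasured root $U$ is a parent of $S$, we cannot undo this weighting. Replacing $P(u)$ by $P(u)g(u)$ and $s$ by $s/g(u)$, with $g$ near 1 and of mean 1, preserves $Q$. For suitable $g$ it changes $P(y\mid do(x))$, unless $P(y\mid do(x),u)$ is constant in $u$. Thus the pessimism of Bareinboim and Pearl is justified for population risks, although the confounding can be detached.

When $\mathbf A$ is empty, (4) is the population risk ratio and $OR_T$ is the population causal odds ratio.

**Corollary 2 (Case-control studies).** *Let $X$ be an ancestor of $Y$, and let $Y$ be the only parent of $S$. The population causal risk ratios and odds ratios are generically recoverable on all large domains, under every finite confounding of the measured variables, if and only if parent reduction succeeds. If $Y$ is binary and the hypotheses of Theorem 1 hold, then $P(y\mid do(x))$ is itself generically recoverable.*

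*Proof.* The first claim is Theorem 2 combined with (4). For the second, let $\kappa_i$ be the ratio (4) at $y_i$. Generically $\kappa_1\ne\kappa_0$, and then $P(y_1\mid do(x_0))=(1-\kappa_0)/(\kappa_1-\kappa_0)$. □

Neither the prevalence of the disease nor its rarity is used. Selection may also depend on the treatment.

**Theorem 3 (Removing both biases).** *Assume the hypotheses of Theorem 1, and let $Pa(S)=\{X,Y\}$. Suppose the parents of $Y$ include $X$ and a set $\mathbf A$ of measured pre-treatment variables with $|\mathbf A|\ge2|Y|-1$. Then $P(\mathbf v)$ and $P(z,o\mid do(x))$ are generically recoverable.*

*Proof.* See Appendix. □

In Fig. 1(c) we may take $\mathbf A=\{Z_1\}$. The arrow that disqualifies $Z_1$ as an instrument is the one that reveals the selection mechanism. Once $T$ is known, this last step is a linear system of the kind used by Bareinboim and Pearl (2012, Theorem 4) and Evans and Didelez (2015).

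## 4 Confounders with arbitrary state spaces

Parameter counting needs finite confounders. When the parents of $X$ are continuous, a local argument takes its place.

Fix $\alpha=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. Let $C^\alpha$ be the space of functions with bounded derivatives up to order $m$ whose $m$-th derivatives are $\beta$-Hölder. Let $X$ be finite, let $\mathbf Z$ range over $[0,1]^n$ with Lebesgue measure, and fix $\sigma$-finite reference measures for the variables in $\mathbf O$.

**Definition 4.** *The class $\mathcal M_\alpha$ consists of the models, on any diagram in which $X$ has measured parents $\mathbf Z$ and with $\mathbf U$ in any standard Borel space, that satisfy the following.*

1. *No family other than that of $X$ contains all of $\mathbf Z$.*
2. *The treatment mechanism $a$ is bounded away from zero. The other measured nodes have positive conditional densities, and $s>0$.*
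3. *For each $(x,o)$, the function $a$ and the logarithms of those densities and of $s$ are $C^\alpha$ in $z$, with norms bounded uniformly in $\mathbf u$.*
4. *For each $(z,x)$, a bounded $g$ with $E[g(\mathbf L)\mid z,x,o,S=1]=0$ for almost all $o$ is zero almost surely.*

Condition 4 is bounded completeness, of the kind used in proximal inference (Miao et al., 2018). It takes the role of visibility.

**Theorem 4.** *Take a model in $\mathcal M_\alpha$ and fix all its mechanisms except that of $X$. For a dense $G_\delta$ set of treatment mechanisms, in the $C^\alpha$ norm taken uniformly over $(x,l)$, every model in $\mathcal M_\alpha$ with the same $Q$ has the same $T$.*

*Proof.* See Appendix. □

The proof takes small mixed differences of $Q$ in all coordinates of $z$. Each mechanism other than that of $X$ ignores some coordinate, so to leading order only the treatment mechanism contributes. This is related in spirit to regression kink designs (Card et al., 2015). Here, however, no kink location is given, and all mechanisms are assigned the same smoothness.

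### Remarks on scope

Genericity is a real assumption. It expresses that the treatment mechanism has idiosyncratic interactions among its parents. The exceptional sets may contain familiar parametric submodels, such as a logistic model with main effects only. Theorem 4 likewise makes no claim about a given infinitely smooth mechanism.

In the finite case, the exceptional set is covered by the observable condition $\Delta(Q)=0$. Outside it, inserting sample frequencies into $\Gamma_{\mathbf v}/\Delta$ gives an asymptotically normal estimator at the parametric rate, by the delta method. We give no bound on its variance or on the cost of computing the polynomials.

## 5 Conclusion

Under the size and rank conditions above, or their continuous counterparts, a treatment whose measured causes meet in no other mechanism generically carries its own experiment. The information survives selection, including selection on the confounders. For outcome-dependent selection, parent reduction determines exactly when recovery is possible under all admissible finite confoundings on all large domains. Efficient estimation remains open, as does an exact criterion for a single given confounding at given domain sizes.

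## Appendix – Proofs

We use one fact repeatedly. A matrix whose entries are polynomials in $\theta$ over $\mathbb Q$ has the same rank at all generic $\theta$. This rank is at least its rank at any other point, including points with deterministic tables.

### Lemma 1

(1) Let the children of $\mathbf L$ in $\mathbf O$ encode $\mathbf L$ injectively, let $s=1$, and make all other tables uniform. For each $(z,x)$, the functions $r_l(z,x,\cdot)$ are nonzero and have disjoint supports. They are therefore independent at generic $\theta$, so there are no relations in any arm.

(2) Let $\mathbf D$ be the measured proper descendants of $X$, let $\mathbf N=\mathbf V\setminus(\mathbf D\cup\{X\})$, and let $\mathbf U^*$ be the unmeasured parents of proper descendants of $X$. Grouping factors gives
$$r_l(z,x,o)=\sum_{u^*}b(l,u^*,\mathbf n)\,c_{u^*}(x,\mathbf n,\mathbf d).$$
Here $c$ is the product of the factors of the proper descendants, and $b$ involves neither $x$ nor $\mathbf d$.

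If each child named in the hypothesis encodes its unmeasured parents, the functions $c_{u^*}(x,\mathbf n,\cdot)$ are nonzero with disjoint supports. So they are generically independent. Hence $\sum_l g(l)r_l(z,x,\cdot)=0$ holds exactly when $\sum_l g(l)b(l,u^*,\mathbf n)=0$ for all $u^*$ and all $\mathbf n$ extending $z$. This condition does not involve $x$. □

### Theorem 1

For each stratum $z$, let $E_z$ be the space of functions
$$(x,o)\mapsto\sum_l g(x,l)\,r_l(z,x,o),\qquad\text{where }\sum_x g(x,l)=0\text{ for all }l.$$
These are the changes in stratum $z$ produced by varying $a(\cdot\mid z,\cdot)$. Clearly $\dim E_z\le d$.

**Lemma 2.** *Assume (2), and let $\theta$ be generic. If a directional derivative $\delta$ of the map $\theta\mapsto q$ at $\theta$ vanishes outside stratum $z$, then $\delta(z,\cdot,\cdot)\in E_z$.*

*Proof.* Fix a set $J$ of at most $d+1$ pairs $j=(x,o)$. Let $\Lambda$ be the space of functions of $(z',\mathbf u)$ of the form $\sum_{\mathbf C\in\mathcal C}\phi_{\mathbf C}$, where $\phi_{\mathbf C}$ depends only on $\mathbf C$. Let $\mathcal A$ be the space of arrays, indexed by all strata $z'$ and by $j\in J$, of the form
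$$e_{z'}(j)+\sum_{\mathbf u}P(z',j,\mathbf u,S=1)\,\lambda_j(z',\mathbf u),\qquad e_{z'}\in E_{z'},\ \lambda_j\in\Lambda.$$
Every directional derivative of $q$ restricts to an element of $\mathcal A$. This is the product rule, with $\lambda_j$ the sum of the logarithmic derivatives of the factors other than $a$.

Let $\mathcal A_0$ be the subspace obtained with all $\lambda_j=0$. By (2),
$$\dim(\mathcal A/\mathcal A_0)\le(d+1)\dim\Lambda<|\mathbf Z|.$$

Call $z'$ *loose* if some array in $\mathcal A\setminus\mathcal A_0$ vanishes outside stratum $z'$. Since $\mathcal A_0=\bigoplus_{z'}E_{z'}|_J$, such arrays for distinct strata are independent modulo $\mathcal A_0$. So not every stratum is loose.

Now $z'$ is loose exactly when
$$\dim\mathcal A-\dim\big(\mathcal A\text{ restricted to the other strata}\big)>\dim E_{z'}|_J.$$
All three terms are ranks of polynomial matrices, so the set of loose strata is the same at every generic $\theta$.

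Relabeling the values of the variables in $\mathbf Z$ acts on $\theta$ by an invertible affine map over $\mathbb Q$, and thus preserves genericity. It also preserves $\Lambda$ and $J$, and carries loose strata to loose strata. These relabelings act transitively on strata. Therefore no stratum is loose.

It follows that $\delta(z,\cdot,\cdot)|_J\in E_z|_J$ for every such $J$. If $\delta(z,\cdot,\cdot)\notin E_z$, then this vector and a basis of $E_z$ form at most $d+1$ independent vectors. They remain independent on some set of at most $d+1$ coordinates, a contradiction. □

*The linear system.* Let $I$ be the ideal of polynomials over $\mathbb Q$ that vanish at $q(\theta)$ identically in $\theta$. It is homogeneous, because scaling $s$ scales $q$. For generic $\theta$, it consists of all polynomials over $\mathbb Q$ vanishing at the single point $q(\theta)$.

Fix $(z,x)$. For a vector $\xi=(\xi_o)$, let $q[\xi]$ equal $q$ outside stratum $z$, equal $\xi_o$ at $(z,x,o)$, and vanish in the rest of stratum $z$. Consider the linear equations
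$$\nabla f(q)\cdot(q[\xi]-q)=0\qquad\text{for all homogeneous }f\in I.\tag{5}$$

For every $\theta$, the vector $\xi=t(z,x,\cdot)$ solves (5). Indeed, moving each row $a(\cdot\mid z,l)$ linearly to the point mass at $x$ moves $q$ linearly to $q[\xi]$, and $f$ vanishes along this segment. By homogeneity, (5) also holds with $(Q,T)$ in place of $(q,t)$.

*Uniqueness.* Let $\theta$ be generic. We first recall why any $\delta$ with $\nabla f(q)\cdot\delta=0$ for all $f\in I$ is a directional derivative of $q$. The equations have coefficients in the field $\mathbb Q(q)$, so it suffices to treat $\delta$ with entries in that field. They are then precisely the conditions for $q_{\mathbf v}\mapsto\delta_{\mathbf v}$ to define a derivation of $\mathbb Q(q)$. In characteristic zero, this extends to a derivation $\partial$ of $\mathbb Q(\theta)$ (Lang, 2002, Ch. VIII, §5). The chain rule gives $\delta=\sum_i\partial(\theta_i)\,\partial q/\partial\theta_i$.

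Now let $\delta=q[\xi]-q[\xi']$ for two solutions of (5). By the preceding paragraph and Lemma 2,
$$\delta(z,x',o)=\sum_l g(x',l)\,r_l(z,x',o),\qquad \sum_{x'}g(x',l)=0.$$
For $x'\ne x$ the left side vanishes, so $g(x',\cdot)$ is a relation in arm $x'$. By visibility it is a relation in arm $x$. Hence $g(x,\cdot)=-\sum_{x'\neq x}g(x',\cdot)$ is also a relation in arm $x$, and $\delta=0$.

*The formula.* Choose $|\mathbf O|$ equations of (5) that are nonsingular at one generic $\theta$. Their determinant is a homogeneous polynomial in $q$, nonzero at every generic $\theta$. By Cramer's rule, its value at $Q$ times $T(z,x,o)$ is a polynomial in $Q$, for all $\theta$. Take $\Delta$ to be the product of these determinants over $(z,x)$. □

### Corollary 1

For both diagrams, the homogeneous members of $I$ are the homogeneous polynomials over $\mathbb Q$ that vanish at $Q$. The two systems (5), written in terms of $Q$, therefore coincide. Each diagram's $T$ solves this system, since that step used neither (2) nor visibility. By Theorem 1 for one of the diagrams, the solution is unique. □

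### Theorem 2

**(1 ⇒ 2)** The nodes deleted in step 1 sum out of both $q$ and $t$. Consider a node $B$ deleted in step 2. Summing over $B$ in $t$ removes its factor. Summing over $B$ in $q$ merges its factor with that of $X$, giving a treatment table whose parents are $Pa(B)\cup\mathbf L$. The margins of $q$ and $t$ are thus the tables (1) of the reduced diagram, at parameters polynomial in $\theta$.

If $|B|\ge|X|^{|\mathbf U|}$, every merged table arises in this way when zero probabilities are allowed. To see this, let $B$ name a function from the values of $\mathbf L\setminus Pa(B)$ to the values of $X$. Draw the function's values independently from the desired rows, and let $X$ evaluate it. Consequently a nonzero polynomial in the reduced parameters pulls back to a nonzero polynomial in $\theta$.

On large domains the reduced diagram satisfies (3), by step 3. It satisfies Lemma 1(2) by admissibility, since $Y$ is never deleted. Theorem 1 gives an identity for the margin of $T$, and its denominator is nonzero for almost every original $\theta$.

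**(2 ⇒ 3)** This confounding is admissible, and $X$ and $Y$ remain.

**(3 ⇒ 1)** Suppose the procedure fails because of a node $W$. We claim that $W=S$, or that $W$ has a directed path to $S$ avoiding $X$.

Otherwise, in the reduced graph, $W$ is an ancestor of $X$, so it equals or is an ancestor of some parent of $X$. That parent lies in $Fa(W)$, and acyclicity forces it to be $W$. Any child of $W$ other than $X$ would also be an ancestor of $X$. It would then equal or be an ancestor of a member of $Fa(W)$, creating a cycle. So step 2 would have deleted $W$. This proves the claim. A path avoiding $X$ in the reduced graph is also a path in $G$.

Return to $G$ with $U$ added. Let $B_0=X$, and let $B_1,\dots,B_k$ be the nodes deleted in step 2, in order. Then
$$Pa(B_{i-1})\subseteq Fa(B_i)\quad(1\le i\le k),\qquad Pa(B_k)\subseteq Fa(W).$$
If $Y$ is the only measured parent of $S$ and $W=S$, then $B_k$ has no measured parent and we use $W=Y$ instead. So the arrow $U\to S$ is not needed in that case.

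Let $H$ be the set of measured nodes other than $X$ having a directed path to $S$ that avoids $X$. It contains no $B_i$, and it contains a child $X^+$ of $X$. Each member of $H$ has a child in $H\cup\{S\}$.

Given $N$, choose domain sizes in topological order so that $|K|\ge\max(N,|Pa(K)|)$ for every measured $K\neq X$. For almost every $\theta$, the table of each $K\in H$ then has linearly independent rows. Fix such a $\theta$.

Put $e(x,u)=1+\varepsilon\,\mathbb 1\{x=x_1,u=1\}$, and define new tables
$$a'=a\,e/n_0,\qquad P'(b_i\mid pa_{B_i})=P(b_i\mid pa_{B_i})\,n_{i-1}/n_i\quad(1\le i\le k),$$
where $n_i$ is the normalizing function of $Pa(B_i)$. The product of these tables is the old product times $e/n_k$. Compensate by multiplying the factor of $W$ by $n_k$ and the factor of $X^+$ by $1/e$.

It remains to normalize the factors in $H$, which we do in topological order. View the current factor of $K$ as a matrix $F$, with rows indexed by parent values, and put
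$$w=\mathbf 1+F^{\top}(FF^{\top})^{-1}(\mathbf 1-F\mathbf 1).$$
Then $Fw=\mathbf 1$. Multiply the factor of $K$ by $w$, regarded as a function of $K$, and divide the factor of one child in $H\cup\{S\}$ by $w$.

All these operations are continuous in $\varepsilon$ and trivial at $\varepsilon=0$. For small $\varepsilon$ we therefore obtain positive tables and a selection probability in $(0,1)$. The product of all factors, $P(\mathbf v,u,S=1)$, is unchanged. So the two models are indistinguishable in the sample, even with $U$ measured.

The new trial is $t_\varepsilon=\sum_u r_u\,n_0/e$, and
$$\frac{d}{d\varepsilon}\Big|_{0}\frac{n_0}{e}=\mathbb 1\{u=1\}\big(a(x_1\mid z,1)-\mathbb 1\{x=x_1\}\big).$$
Hence the derivative of $\log OR_T$ at zero is given by a rational function of $\theta$ that is defined at all positive parameters.

Evaluate this function at a point where $Y$ depends only on $U$ and every other table ignores its parents. Its value is $P(U=1\mid y_0)-P(U=1\mid y_1)$, which can be made nonzero. The derivative is therefore nonzero for almost every $\theta$, and $OR_T$ is not generically recoverable at these sizes. □

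### Theorem 3

Consider functions $\omega(x,y)$ such that, for each $\mathbf a$, the sum $\sum_y T(x,\mathbf a,y)\,\omega(x,y)$ does not depend on $x$. Writing $\omega=\tau/s$, this says that
$$\sum_y P(\mathbf a,y\mid do(x))\,\tau(x,y)\quad\text{does not depend on }x.\tag{6}$$
Constant $\tau$ satisfies (6), because $\mathbf A$ is pre-treatment.

To show that generically there are no other solutions, make the other tables uniform and let $Y=f_{\mathbf a}(x)$. Use $|Y|$ values of $\mathbf a$ for the constant functions. These force $\tau(x,y)=\tau(y)$. Use $|Y|-1$ further values for the functions equal to some $y\ne y_0$ at $x_1$ and to $y_0$ elsewhere. These force $\tau(y)=\tau(y_0)$. The solution space is one-dimensional at this point, and hence at generic $\theta$.

Any $\theta'$ with the same $Q$ as a generic $\theta$ has the same $T$, by Theorem 1. So $1/s'$ solves the same equations as $1/s$, and $s'$ is proportional to $s$. Normalizing $Q/s$ gives $P(\mathbf v)$, and normalizing each arm of $T/s$ gives $P(z,o\mid do(x))$. □

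### Theorem 4

Let $\rho(z,x,o,\mathbf u)$ be the product of $s/P(S=1)$ and the densities of the measured nodes other than $X$. Then $Q=E[a\rho]$ and $T=E[\rho]$, where the expectations are over the population law of $\mathbf U$. Both are continuous in $z$. By condition 1, we have $n\ge2$, and $\log\rho$ is a sum of terms each of which ignores some coordinate of $z$.

Fix an interior point $z$. Let $D_h$ apply the forward difference of step $h$, at $z$, exactly $m+1$ times in each coordinate. It annihilates polynomials of degree at most $m$, and it annihilates $\log\rho$.

Let $\mathcal E$ be the space of $g(x,\cdot)\in L^\infty(P_{\mathbf L})$ with $\sum_xg(x,\cdot)=0$. Its unit ball $\mathcal B$ is weak* compact and metrizable. Define
$$(Rg)(x,o)=E[g(x,\mathbf L)\,\rho(z,x,o,\mathbf U)],\qquad G_h=h^{-\alpha}D_ha\in\mathcal E.$$
Each value of $Rg$ is weak* continuous in $g$. By Taylor's theorem, $\|G_h\|$ is bounded by a constant times the $C^\alpha$ norm of $a$.

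*Step 1: for each $(x,o)$, as $h\to0$,*
$$h^{-\alpha}D_hQ-RG_h\to0.\tag{7}$$
Put $\lambda(z')=\log\rho(z')-\log\rho(z)$. Write $a=p_a+\eta_a$ and $\lambda=p_\lambda+\eta_\lambda$, where $p_a,p_\lambda$ are the Taylor polynomials of degree $m$ at $z$. At the points used by $D_h$, both remainders are $O(h^\alpha)$. Therefore, uniformly in $\mathbf u$,
$$a\,e^{\lambda}=p_ae^{p_\lambda}+\eta_a+a(z)\,\eta_\lambda+O(h^{\alpha+1}+h^{2\alpha}).$$
The first term is smooth with uniformly bounded derivatives, so $D_h$ maps it to $O(h^{n(m+1)})=o(h^\alpha)$. Also $D_h\eta_\lambda=D_h\lambda=0$ and $D_h\eta_a=D_ha$. Multiplying by $h^{-\alpha}\rho(z)$ and taking expectations proves (7).

*Step 2: genericity.* Call $a$ *rich at $z$* if there is $c>0$ such that, for every integrable $\varphi(x,l)$,
$$\limsup_{h\to0}|\langle G_h,\varphi\rangle|\ \ge\ c\,\sup_{g\in\mathcal B}|\langle g,\varphi\rangle|.\tag{8}$$
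This is an open condition, because a small $C^\alpha$ change in $a$ changes every $G_h$ by a uniformly small element of $\mathcal E$.

It is also dense. Given $a$, choose $h_j\to0$ with $h_{j+1}\le h_j/(4m+4)$ such that $G_{h_j}$ converges weak* to some $g_0$. Choose $g_1,g_2,\ldots\in\mathcal B$ so that every point of $\mathcal B$ is a subsequential weak* limit. Let $\psi$ be a smooth function supported in $[3/4,5/4]^n$, scaled so that $D_1\psi$ at the origin equals 1. Put
$$b(z',x,l)=\sum_j h_j^\alpha\,\psi\big((z'-z)/h_j\big)\,g_j(x,l).$$
The series converges in $C^m$. Its terms have disjoint supports and uniformly bounded $C^\alpha$ norms, so $b\in C^\alpha$ uniformly in $l$.

Only the $j$-th term is nonzero at the points used by $D_{h_j}$, so $h_j^{-\alpha}D_{h_j}b=g_j$. For small $\varepsilon>0$, the function $a+\varepsilon b$ is a treatment mechanism bounded away from zero. Its limit points include $g_0\pm\varepsilon g$ for all $g\in\mathcal B$, which gives (8) with $c=\varepsilon$.

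By Baire's theorem, the mechanisms that are rich at every point of a fixed countable dense set of interior points form a dense $G_\delta$. Fix one of them, and let $z$ belong to that countable set.

*Step 3: uniqueness.* Take another model in $\mathcal M_\alpha$ with the same $Q$, and mark its objects by primes. After discarding a null set of values $o$, continuity gives $Q=Q'$ at all points. Let $M$ bound both $\|G_h\|$ and $\|G'_h\|$, and put
$$\mathcal G=\{g\in M\mathcal B:\ Rg=R'g'\text{ for some }g'\in M\mathcal B'\}.$$
This set is convex and symmetric. It is weak* compact, being the projection of a closed subset of $M\mathcal B\times M\mathcal B'$.

If $G_h\to g$ along a sequence tending to zero, pass to a subsequence along which $G'_h$ also converges. Applying (7) to both models shows that $g\in\mathcal G$. By (8) and the separation theorem, $\mathcal G\supseteq c\mathcal B$. Hence $R\mathcal E\subseteq R'\mathcal E'$.

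Fix $x$, and put $g_x(\tilde x,l)=\mathbb 1\{\tilde x=x\}-a(\tilde x\mid z,l)$. Then $Rg_x$ equals $T-Q$ in arm $x$ and $-Q$ in the other arms. The analogous statement holds for $R'g'_x$. So $Rg_x-R'g'_x$ equals $T-T'$ in arm $x$ and vanishes elsewhere.

By the inclusion just proved, this difference is $R'g'$ for some $g'\in\mathcal E'$. For $\tilde x\ne x$, apply condition 4 of the second model to the bounded function $g'(\tilde x,\cdot)/a'(\tilde x\mid z,\cdot)$. It gives $g'(\tilde x,\cdot)=0$. The components of $g'$ sum to zero, so $g'(x,\cdot)=0$ as well. Thus $T=T'$ at $z$, and by continuity at every $z$. □

## References

Abouei, A. M., Mokhtarian, E., Kiyavash, N. and Grossglauser, M. (2024). Causal effect identification in a sub-population with latent variables. *NeurIPS*.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* **37**.

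Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* **3**.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* **92**.

Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. *AISTATS*, PMLR **22**, 100–108.

Bareinboim, E., Tian, J. and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.

Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* **83**.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications* **33**.†

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry* **33**.†

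Correa, J. D., Tian, J. and Bareinboim, E. (2019). Identification of causal effects in the presence of selection bias. *AAAI*.

Didelez, V., Kreiner, S. and Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. *Statistical Science* **25**, 368–387.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Gabriel, E. E., Sachs, M. C. and Sjölander, A. (2022). Causal bounds for outcome-dependent sampling in observational studies. *JASA* **117**.

Gordon, S., Mazaheri, B., Rabani, Y. and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*.

Lang, S. (2002). *Algebra*, revised 3rd ed. Springer.

Li, K. Q., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2022). Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237.

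Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105**.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Sun, B., Liu, Z. and Tchetgen Tchetgen, E. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* **110**.

† The device of deducing global uniqueness from the tangent space at a generic point, used in the proof of Theorem 1, is borrowed from these works.
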